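# Geo-Private Resilient Vector Consensus at the Accuracy of Private Averaging, with Secure Channels and Just Under Half the Optimal Fault Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how close the final value of a private consensus protocol can be to the convex hull of the normal agents' initial states. We consider $n$ agents in $\mathbb R^d$, at most $f$ of them Byzantine, with $2(d+1)f\le(1-\mu)n$ for a fixed $\mu\in(0,1)$. Every agent requires $\rho$-concentrated geo-privacy. We give an aggregation rule whose output is, with probability at least $1-\beta$, within
$$O_\mu\!\left(\frac{\sqrt{d+\log(1/\beta)}}{n\sqrt\rho}\right)$$
of the hull. The bound involves neither $f$ nor the spread of the states. For $\beta\le1/4$ it is optimal even when no agent is faulty. A trusted aggregator evaluates the rule in polynomially many arithmetic operations. For states in any finite set, a protocol on a complete network of secure channels can replace the aggregator, with privacy against coalitions of fewer than $n/3$ agents. Some secrecy is necessary: if every message can be wiretapped, the error is larger by a factor of order at least $\sqrt n$.

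## I. Introduction

In resilient vector consensus, the normal agents must agree on a point in the convex hull of their initial states, although some agents behave arbitrarily. The hull matters because its points satisfy every convex constraint that the normal states share. When the states are sensitive, the final value must also be randomized, and it may then leave the hull.

Liu, Zhao, Chai, Cheng, and Chen [1] studied this conflict under concentrated geo-privacy (CGP) [2]. They add Gaussian noise to a centerpoint iteration on a time-varying network. They also distinguish attackers inside the network from eavesdroppers, and treat both with one algorithm. For a per-agent budget $\rho$, their variance bound is at least $1/(2\rho)$ per coordinate, however large $n$ is. Their bound on the change of the hull grows with its diameter.

Without faults, a securely computed average with Gaussian noise has error of order $\sqrt d/(n\sqrt\rho)$. We show that, against attackers inside the network, the same order is attainable with nearly $n/(2d+2)$ Byzantine agents. The related work falls into three groups.

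**Resilient vector consensus** requires $n>(d+1)f$ [3], [4], and centerpoints supply safe values [5]. Safety up to a given distance was introduced in [6]. Approximate centerpoints can be computed in polynomial time [7], [8], [9]. In particular, [9] reaches depth nearly $n/(2d+2)$ through radial isotropy, a tool also used in [7]. Our fault bound has the same geometric origin.

**Private and resilient aggregation** has been studied for scalar consensus [10] and for distributed learning [11], [12], including with secure computation [13]. These works measure accuracy by scalar, coordinatewise, or optimization criteria. Such criteria do not control the distance to the hull independently of the spread of the states.

**Private points in a convex hull** have been studied under differential privacy (DP) [14], [15], [16]. The goal there is exact containment for data on a finite grid, and the number of points needed depends on the grid. Our main result allows arbitrary real states.

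Reaching the accuracy of averaging raises three difficulties. (i) The set of safe points is not a Lipschitz function of the states. For four nearly collinear points in the plane and $f=1$, an arbitrarily small perturbation moves the safe point from one middle point to the other. (ii) The natural exponential mechanism gives a bound that is larger by a factor $\sqrt d$ (Theorem 5). (iii) Bringing the states close to radial isotropy can take many iterations, and each one spends privacy.

We use a shrinking ellipsoid that is never required to converge. Its update is a damped form of the scatter iterations of Maronna and Tyler [17], [18]. Alternating clipping with noisy moment estimates comes from private preconditioning [19], [20]. The new ingredient is a Lyapunov function, one for each supporting halfspace of the hull, which contracts at a rate independent of $d$. Because CGP charges little for coarse measurements, all iterations together cost only a constant times the last one. The contributions are as follows.

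- For $2(d+1)f\le(1-\mu)n$, we give a $\rho$-CGP aggregation rule with the error stated in the abstract (Theorems 2 and 3). For finite state sets and a complete secure network, it needs no trusted party (Corollary 1).
- For $\beta\le1/4$, we prove a matching lower bound, and one that is $\sqrt n$ times larger against eavesdroppers (Theorem 4).
- For every $n>(d+1)f$, we give a weaker bound that is still independent of the spread (Theorem 5). We also apply the ellipsoid iteration to concentrated DP on a bounded domain (Theorem 6).

Section II collects preliminaries, and Section III states the problem and the algorithm. Sections IV and V analyze convergence and privacy. Section VI concludes.

## II. Preliminaries

**Basic Notations:** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The positive semidefinite order is $\preceq$. Let $\bar d=d+1$, let $e$ be the last basis vector of $\mathbb R^{\bar d}$, and let $P=\operatorname{diag}(I_d,0)$. If $g\in\mathbb R^{\bar d}$ and $W\in\mathbb R^{\bar d\times\bar d}$ have independent standard Gaussian entries, Gaussian concentration gives
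$$\mathrm P\{\max(|g|,\|W\|)>2\sqrt{\bar d}+\tau\}\le2e^{-\tau^2/2},\qquad\tau\ge0.\tag{1}$$

**Privacy Notions:** Let $D_\alpha$ be the Rényi divergence of order $\alpha$. It is nondecreasing in $\alpha$, and for $\alpha>1$ it dominates the Kullback–Leibler divergence $\mathrm{KL}$. For $\mathbf x,\mathbf x'\in(\mathbb R^d)^n$, put $\Delta(\mathbf x,\mathbf x')=\sum_i|x_i-x_i'|$.

**Definition 1.** A mechanism $\mathcal M$ is *$\rho$-CGP* if, for all $\mathbf x,\mathbf x'$ and $\alpha>1$,
$$D_\alpha(\mathcal M(\mathbf x)\|\mathcal M(\mathbf x'))\le\alpha\rho\,\Delta(\mathbf x,\mathbf x')^2 .$$

Thus each agent has budget $\rho$ for its own state. The definition in [1] uses $\max_i|x_i-x_i'|$ in place of $\Delta$, and Definition 1 implies it with parameter $n^2\rho$.

We use the following standard facts [2], [21].

**Lemma 1.**

1. $D_\alpha(N(y,\nu^2I)\|N(y',\nu^2I))=\alpha|y-y'|^2/(2\nu^2)$.
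2. Post-processing does not increase $D_\alpha$. Under adaptive composition, bounds on $D_\alpha$ that hold for every value of the earlier outputs add.
3. If the ratio of two densities lies in $[e^{-\varepsilon},e^{\varepsilon}]$, then $D_\alpha\le\alpha\varepsilon^2/2$.

## III. Problem Formulation and Algorithm Design

### A. Network Model

Each agent $i\in\{1,\dots,n\}$ submits a point $x_i\in\mathbb R^d$ to an aggregator, which returns one final value $\xi$ to all agents. Normal agents submit their initial states. The agents in an unknown set $\mathcal F$, with $|\mathcal F|\le f$, submit arbitrary points. A missing submission is read as $0$. Let
$$\mathcal A_{\mathcal F}=\operatorname{conv}\{x_i:i\notin\mathcal F\}.$$
Unless stated otherwise, we assume that
$$2(d+1)f\le(1-\mu)n,\qquad0<\mu<1.\tag{2}$$

### B. Privacy Attackers

We follow the classification in [1]. Attackers inside the network are curious or Byzantine agents, who know their own submissions and the final value. The aggregator is trusted for now, and Section V-B removes it. Eavesdroppers read every message, and Section V-C shows that they force a larger error.

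### C. Algorithm Design

Set
$$\kappa=\mu/16,\qquad\lambda=(1+8\kappa)\bar d,\qquad\vartheta=1-\kappa/2.$$
By (2),
$$2\lambda f/n\le(1+8\kappa)(1-16\kappa)\le1-8\kappa.\tag{3}$$

Lift each point to $v_i=(x_i,1)$. For a positive definite $\bar d\times\bar d$ matrix $S$, let $|v|_S=(v^\top S^{-1}v)^{1/2}$. Define the clipped vectors and their first two moments by
$$c_S(v)=\frac{v}{\max\{1,|v|_S\}},\qquad m(S)=\frac\lambda n\sum_ic_S(v_i),\qquad M(S)=\frac\lambda n\sum_ic_S(v_i)c_S(v_i)^\top .$$

**Algorithm 1 (shrinking ellipsoid).** The parameters are a radius $\hat R>0$, a final scale $s>0$, and noise levels $\nu_t$.

1. *Initialization.* Let $T$ be the least integer with $T\ge1/\kappa$ and $s\vartheta^{-T}\ge\sqrt{2\lambda}\,\hat R$. Put
$$s_t=s\vartheta^{t-T},\qquad S_0=\operatorname{diag}(4s_0^2I_d,\,4\lambda),\qquad q_0=2\sqrt\lambda\,e.$$
2. For $t=0,\dots,T-1$, perform two phases.

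   *Measurement phase.* Let $S_t=A_tA_t^\top$ be the Cholesky factorization. Draw fresh standard Gaussians $g_t,W_t$, and set
$$\tilde m_t=m(S_t)+\nu_tA_tg_t,\qquad\tilde M_t=M(S_t)+\nu_tA_t\frac{W_t+W_t^\top}2A_t^\top .$$

   *Update phase.* If $S_t+\tilde M_t$ is not positive definite, stop and output $0$. Otherwise set
$$S_{t+1}=\tfrac12\big(S_t+\tilde M_t+s_t^2P\big),\qquad q_{t+1}=(1-\kappa)q_t+\tfrac14\tilde m_t.\tag{4}$$
3. *Output.* If $e^\top q_T>0$, output the point $\xi$ with $(\xi,1)=q_T/(e^\top q_T)$. Otherwise output $0$.

In every execution, each matrix $S_t$ that is produced satisfies
$$S_t\succ0,\qquad S_t\succeq\tfrac12s_t^2P.\tag{5}$$

For a budget $\rho>0$ and a failure probability $\beta\in(0,1)$, we choose the parameters as follows. Let $L=\sqrt{\bar d+\log(1/\beta)}$, and let $R$ be the $(f+1)$th largest of the numbers $|x_i|$. Draw $\zeta\sim N(0,1)$ and set
$$\hat R=\Big|R+\frac\zeta{\sqrt\rho}\Big|+\frac{2L}{\sqrt\rho},\qquad s=\frac{33\lambda L}{\kappa^{5/2}n\sqrt\rho},\qquad\nu_t=\frac\kappa{6(T-t)L}.\tag{6}$$
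No prior bound on the states is needed. We have not optimized the constants.

### D. Problem of Interest

**Definition 2.** A mechanism is *$(\delta,\beta)$-accurate* if
$$\mathrm P\{\operatorname{dist}(\xi,\mathcal A_{\mathcal F})\le\delta\}\ge1-\beta$$
for all initial states, all $|\mathcal F|\le f$, and all behaviors of the faulty agents.

We seek the smallest $\delta$ that is compatible with $\rho$-CGP.

## IV. Convergence Analysis

We first analyze Algorithm 1 deterministically, under two conditions:

- **(H1)** At least $n-f$ of the points satisfy $|x_i|\le\hat R$.
- **(H2)** $\nu_t|g_t|\le\kappa$ and $\nu_t\|W_t\|\le\kappa$ for all $t<T$.

Condition (H2) implies that, for all $a\in\mathbb R^{\bar d}$,
$$|a^\top(\tilde m_t-m(S_t))|\le\kappa\,(a^\top S_ta)^{1/2},\qquad-\kappa S_t\preceq\tilde M_t-M(S_t)\preceq\kappa S_t.\tag{7}$$
In particular, the algorithm does not stop early.

We use three properties of clipping:
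$$|a^\top c_S(v)|\le(a^\top Sa)^{1/2},\tag{8}$$
$$S\preceq S'\ \Longrightarrow\ |v|_{S'}\le|v|_S\ \text{ and }\ M(S)\preceq M(S'),\tag{9}$$
$$\operatorname{tr}\big(S^{-1}M(S)\big)=\frac\lambda n\sum_i\min\{1,|v_i|_S^2\}.\tag{10}$$
The first is the Cauchy–Schwarz inequality. The second holds because inversion reverses the semidefinite order. The third follows from the definition of $M$.

### A. Number of Unclipped Points

**Lemma 2.** Assume (2), (H1), and (H2). For $0\le t\le T$, the number $N_t$ of indices with $|v_i|_{S_t}\le1$ satisfies $\lambda N_t/n\ge7\kappa\bar d$. Moreover, $e^\top q_T\ge\bar d/2$.

*Proof.* We compare $S_t$ with a noiseless sequence. Define
$$\Phi_t(S)=\tfrac12\big((1-\kappa)S+M(S)+s_t^2P\big),\qquad S_0^*=S_0,\qquad S_{t+1}^*=\Phi_t(S_t^*).$$
All $S_t^*$ are positive definite. By (9), each $\Phi_t$ preserves order. Also $\Phi_{t+1}(S)\preceq\Phi_t(S)$, since $s_t$ decreases. By (7), $S_{t+1}\succeq\Phi_t(S_t)$, so induction gives $S_t\succeq S_t^*$.

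Next we show that $S_t^*$ decreases. If $|x_i|\le\hat R$, then
$$c_{S_0}(v_i)c_{S_0}(v_i)^\top\preceq v_iv_i^\top\preceq2\operatorname{diag}(\hat R^2I_d,1).$$
For each of the at most $f$ other indices, (8) bounds the left side by $S_0$. Using (3) and $2\lambda\hat R^2\le s_0^2$, we obtain
$$M(S_0)+s_0^2P\preceq\tfrac12S_0+\operatorname{diag}(2s_0^2I_d,\,2\lambda)=S_0.$$
Thus $S_1^*\preceq S_0^*$. If $S_{t+1}^*\preceq S_t^*$, then
$$S_{t+2}^*=\Phi_{t+1}(S_{t+1}^*)\preceq\Phi_t(S_t^*)=S_{t+1}^*.$$

Hence $\Phi_t(S_t^*)\preceq S_t^*$ for all $t$, which gives $M(S_t^*)\preceq(1+\kappa)S_t^*$. By (10), at most $(1+\kappa)\bar dn/\lambda$ indices have $|v_i|_{S_t^*}>1$. By (9), the same bound holds for $S_t$. Therefore
$$\lambda N_t/n\ge\lambda-(1+\kappa)\bar d=7\kappa\bar d.$$

The last coordinate of $c_{S_t}(v_i)$ lies in $(0,1]$, and it equals $1$ when $|v_i|_{S_t}\le1$. So $e^\top m(S_t)\ge7\kappa\bar d$ and $e^\top M(S_t)e\le\lambda$. By (4) and (7), induction gives $e^\top S_te\le4\lambda$. Since $\lambda\le\frac32\bar d\le\bar d^{\,2}$, (7) now yields
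$$e^\top\tilde m_t\ge7\kappa\bar d-2\kappa\sqrt\lambda\ge5\kappa\bar d.$$
Summing the recursion for $q_t$ and using $T\ge1/\kappa$, we conclude that
$$e^\top q_T\ge\tfrac54\bar d\,\big(1-(1-\kappa)^T\big)\ge\bar d/2.\qquad\blacksquare$$

### B. Distance to the Convex Hull

Fix a set $\mathcal F$ with $|\mathcal F|\le f$ and a unit vector $u\in\mathbb R^d$. Let
$$h=\max_{i\notin\mathcal F}u^\top x_i,\qquad a=(u,-h),$$
so that $a^\top v_i\le0$ for all $i\notin\mathcal F$. Define
$$r_t=(a^\top S_ta)^{1/2},\qquad Z_t=a^\top q_t+r_t.$$
The quantity $Z_t$ is the maximum of $a^\top y$ over the ellipsoid $|y-q_t|_{S_t}\le1$. A normal agent can widen this ellipsoid in direction $a$, but it pulls the center back by at least as much.

**Lemma 3.** Under (2), (H1), and (H2), we have $Z_t\le s_t/\kappa$ for $0\le t\le T$.

*Proof.* Since $n>2f$, (H1) gives an index $i\notin\mathcal F$ with $|x_i|\le\hat R$. Thus $h\ge-\hat R$, and
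$$Z_0=-2\sqrt\lambda\,h+\sqrt{4s_0^2+4\lambda h^2}\le2s_0+4\sqrt\lambda\,\hat R\le5s_0\le s_0/\kappa.$$

For the inductive step, (4) gives
$$r_{t+1}\le\frac{r_t^2+r_{t+1}^2}{2r_t}=\frac34r_t+\frac{a^\top\tilde M_ta+s_t^2}{4r_t}.$$
Consequently,
$$Z_{t+1}\le(1-\kappa)a^\top q_t+\frac34r_t+\frac14\Big(a^\top\tilde m_t+\frac{a^\top\tilde M_ta}{r_t}\Big)+\frac{s_t^2}{4r_t}.\tag{11}$$

Put $b_i=a^\top c_{S_t}(v_i)/r_t$, which lies in $[-1,1]$ by (8). For $i\notin\mathcal F$ we have $b_i\le0$, and hence $b_i+b_i^2\le0$. For $i\in\mathcal F$ we have $b_i+b_i^2\le2$. By (7) and (3),
$$a^\top\tilde m_t+\frac{a^\top\tilde M_ta}{r_t}\le r_t\Big(\frac\lambda n\sum_i(b_i+b_i^2)+2\kappa\Big)\le(1-6\kappa)r_t.$$
By (5), $r_t\ge s_t/\sqrt2$. Substituting both estimates into (11) gives
$$Z_{t+1}\le(1-\kappa)a^\top q_t+\big(1-\tfrac32\kappa\big)r_t+\tfrac12s_t\le(1-\kappa)Z_t+\tfrac12s_t.$$
If $Z_t\le s_t/\kappa$, the right side is at most $(1-\kappa/2)s_t/\kappa=s_{t+1}/\kappa$. $\blacksquare$

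**Theorem 1.** Under (2), (H1), and (H2), the output of Algorithm 1 satisfies
$$\operatorname{dist}(\xi,\mathcal A_{\mathcal F})\le\frac{2s}{\kappa\bar d}\qquad\text{for every }\mathcal F\text{ with }|\mathcal F|\le f.$$

*Proof.* By Lemmas 2 and 3,
$$u^\top\xi-h=\frac{a^\top q_T}{e^\top q_T}\le\frac{s/\kappa-r_T}{e^\top q_T}\le\frac{2s}{\kappa\bar d}.\tag{12}$$
If $\xi\notin\mathcal A_{\mathcal F}$, its distance to $\mathcal A_{\mathcal F}$ is the maximum of the left side over unit vectors $u$. $\blacksquare$

**Theorem 2.** Assume (2), and use the parameters (6). With probability at least $1-\beta$,
$$\max_{|\mathcal F|\le f}\operatorname{dist}(\xi,\mathcal A_{\mathcal F})\le100\Big(\frac{16}\mu\Big)^{7/2}\frac{\sqrt{d+1+\log(1/\beta)}}{n\sqrt\rho}.\tag{13}$$
On the same event, the number of iterations is $T=O\big(\mu^{-1}\log(2n+n\sqrt\rho\,R_0)\big)$, where $R_0$ is the largest norm of a normal state. Each iteration takes $O(nd^2+d^3)$ arithmetic operations, square roots, and Gaussian samples.

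*Proof.* We have $\mathrm P\{|\zeta|>2L\}\le2e^{-2L^2}\le\beta/2$. Outside this event, $R\le\hat R\le R+4L/\sqrt\rho$, so (H1) holds.

Condition on $\zeta$, and write $j=T-t$. Apply (1) with $\tau=4jL$, noting that $2\sqrt{\bar d}+4jL\le6jL=\kappa/\nu_t$. The probability that (H2) fails is at most
$$\sum_{j\ge1}2e^{-8j^2L^2}\le\beta/2.$$
Theorem 1 and $\lambda\le\frac32\bar d$ now give (13).

One of the $f+1$ largest norms belongs to a normal agent, so $R\le R_0$. Hence $\sqrt{2\lambda}\,\hat R/s\le n(\sqrt\rho\,R_0+4)$, which bounds $T$. The cost per iteration follows from the description of the algorithm. $\blacksquare$

**Remark 1.** For well-spread points, the final value is exactly safe. By Lemma 2, at least $\mu n/4$ points are unclipped at time $T$, and each of them satisfies $|u^\top x_i-h|\le r_T$. Suppose that every closed slab of width $2s/\kappa$ contains fewer than $\mu n/4$ submitted points. Then $r_T>s/\kappa$, and (12) gives $\xi\in\mathcal A_{\mathcal F}$ on the event of Theorem 2.

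## V. Privacy Analysis

### A. $\rho$-CGP of the Algorithm

**Theorem 3.** Algorithm 1 with the parameters (6) is $\rho$-CGP. This remains true if $\hat R$ and all the measurements $\tilde m_t,\tilde M_t$ are published.

*Proof.* Fix $\mathbf x,\mathbf x'$, and write $\Delta=\Delta(\mathbf x,\mathbf x')$. The order statistic $R$ changes by at most $\Delta$. By Lemma 1, releasing $\hat R$ contributes at most $\alpha\rho\Delta^2/2$.

Condition on $\hat R$ and on all releases before iteration $t$. Then $T$, $S_t$, $s_t$, and $\nu_t$ are the same for both inputs. The measurements at time $t$ are a post-processing of
$$\frac\lambda n\sum_i\big(z_i,\ z_iz_i^\top\big)+\nu_t(g_t,W_t),\qquad z_i=A_t^{-1}c_{S_t}(v_i).\tag{14}$$
The vector $z_i$ is the Euclidean projection of $A_t^{-1}v_i$ onto the unit ball. Projection is nonexpansive, so (5) gives
$$|z_i-z_i'|\le|v_i-v_i'|_{S_t}=\sup_{a\ne0}\frac{a^\top(x_i-x_i',0)}{(a^\top S_ta)^{1/2}}\le\frac{\sqrt2\,|x_i-x_i'|}{s_t}.$$
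Also $\|z_iz_i^\top-z_i'z_i'^\top\|_F\le2|z_i-z_i'|$. Thus the mean of (14) moves by at most $\sqrt{10}\,\lambda\Delta/(ns_t)$.

By Lemma 1, iteration $t=T-j$ contributes at most
$$\frac{5\alpha\lambda^2\Delta^2}{n^2s_t^2\nu_t^2}=\frac{180\,\alpha\lambda^2L^2\Delta^2}{n^2s^2\kappa^2}\,j^2\vartheta^{2j}.$$
We have $\sum_{j\ge1}j^2\vartheta^{2j}\le2(1-\vartheta^2)^{-3}\le3\kappa^{-3}$. Whatever the value of $T$, all iterations therefore contribute at most
$$\frac{540\,\alpha\lambda^2L^2\Delta^2}{n^2s^2\kappa^5}=\frac{540}{1089}\,\alpha\rho\Delta^2\le\frac12\alpha\rho\Delta^2.$$
Adding the cost of $\hat R$ completes the proof. $\blacksquare$

**Remark 2.** The proof uses (5), which holds in every execution, and neither (H1) nor (H2). A larger spread only adds iterations at the start. The ellipsoid is then wide in every spatial direction, so these iterations cost almost nothing.

### B. Removal of the Aggregator

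We use the theorem of Ben-Or, Goldwasser, and Wigderson [22], [23]. On a complete synchronous network of secure channels, any function of finitely many input bits and uniform random bits can be computed with perfect security against a static coalition of fewer than $n/3$ Byzantine agents. Output delivery is guaranteed. The coalition effectively chooses its inputs independently of the others, and its view can be simulated from its own data and the output.

**Corollary 1.** Assume (2), and let the states lie in a known finite set $\mathcal X\subset\mathbb R^d$. On such a network there is a protocol, with no trusted party, that has the following properties.

1. All normal agents output the same value.
2. It is $(\delta,\beta)$-accurate with $\delta=O_\mu\big(\sqrt{d+\log(1/\beta)}/(n\sqrt\rho)\big)$, independently of $\mathcal X$.
3. The view of any static coalition of fewer than $n/3$ agents that contains the faulty ones is $\rho$-CGP in the other agents' states.

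*Proof.* Run Algorithm 1 with $\rho/3$ and $\beta/3$, and let $\delta'$ be the resulting bound (13). Project the output onto $\operatorname{conv}\mathcal X$, and round it to a finite $\delta'$-net of that set. With probability $\beta/3$, replace the result by a uniformly random net point. This mechanism is $(\rho/3)$-CGP and $(2\delta',2\beta/3)$-accurate, and all its probabilities are positive.

Approximate these probabilities by dyadic ones, within factors $e^{\pm\tau}$. For $\alpha\ge2$, this increases $D_\alpha$ by at most $3\tau$. The nonzero values of $\Delta$ on $\mathcal X^n$ are bounded away from zero. For small $\tau$ we therefore have $D_\alpha\le\alpha\rho\Delta^2/2$ for $\alpha\ge2$, and $D_\alpha\le D_2\le\rho\Delta^2$ for $1<\alpha<2$. For small $\tau$ the failure probability is also at most $\beta$.

The new mechanism uses finitely many random bits, and (2) implies $f<n/3$. Apply the cited theorem to the faulty agents for properties 1 and 2, and to the whole coalition for property 3. $\blacksquare$

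We do not bound the bit complexity of this protocol.

### C. Trade-off between Privacy and Accuracy

The next theorem uses a standard packing argument [21]. Part 2 is the geo-private counterpart of the known gap between central and local summation [24].

**Theorem 4.** Let $0<\beta\le1/4$, and let a protocol on $\mathbb R^d$ be $(\delta,\beta)$-accurate when no agent is faulty. There is a universal $c>0$ such that the following hold.

1. If its final value is $\rho$-CGP, then $\delta\ge c\sqrt{d+\log(1/\beta)}/(n\sqrt\rho)$.
2. Suppose that the agents use independent private randomness, the transcript of all messages is $\rho$-CGP, and the final value is a function of that transcript. Then $\delta\ge c\sqrt{d+\log(1/\beta)}/\sqrt{n\rho}$.

*Proof.* Let $Q_x$ be the law of $\xi$ when all agents start at $x$. In part 1, $\mathrm{KL}(Q_x\|Q_0)\le K|x|^2$ with $K=n^2\rho$.

In part 2, let $\Pi_{\mathbf x}$ be the law of the transcript. Given the earlier messages, the law of the next message depends only on its sender's state. Grouping the terms of the chain rule by sender gives
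$$\mathrm{KL}(\Pi_{\mathbf x}\|\Pi_{\mathbf 0})=\sum_i\mathrm{KL}(\Pi_{\mathbf x}\|\Pi_{\mathbf x^{(i)}}),$$
where $\mathbf x^{(i)}$ is $\mathbf x$ with $x_i$ replaced by $0$. So the same inequality holds with $K=n\rho$.

We may assume $\delta>0$. Take a maximal $3\delta$-separated set, containing $0$, in the ball of radius $9\delta$ about $0$. By volume comparison it has at least $3^d$ points, of which at least $2^d$ are nonzero. The $\delta$-balls around these points are disjoint, and the one around $0$ has $Q_0$-mass at least $1-\beta$.

Hence the ball around some nonzero $x$ has $Q_0$-mass at most $\beta2^{-d}$. Its $Q_x$-mass is at least $3/4$. Data processing and $2^d/\beta\ge8$ give
$$81K\delta^2\ge\tfrac34\log(2^d/\beta)-\log2\ge\tfrac13\log(2^d/\beta).\qquad\blacksquare$$

**Remark 3.** For fixed $\mu$ and $\beta\le1/4$, Theorems 2–4 show that the optimal error under (2) is
$$\Theta\!\left(\frac{\sqrt{d+\log(1/\beta)}}{n\sqrt\rho}\right).$$
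Part 1 of Theorem 4 only moves all agents together. So, under the same assumptions, the optimal error for the privacy metric of [1] with parameter $\rho'$ is $\Theta\big(\sqrt{(d+\log(1/\beta))/\rho'}\big)$.

For the remaining fault levels, we apply the exponential mechanism [25] with a convex score, as in [26].

**Theorem 5.** Without assuming (2), let $k=n-(d+1)f\ge1$. There is a $\rho$-CGP mechanism that is $(\delta,\beta)$-accurate for every $\beta\in(0,1)$, with
$$\delta=\frac{3\,(d+\log(1/\beta))}{k\sqrt\rho}.$$

*Proof.* For $|\mathcal F|\le f$, let $C_{\mathcal F}\subseteq\mathcal A_{\mathcal F}$ consist of the convex combinations of $\{x_i:i\notin\mathcal F\}$ with all weights at most $1/k$. Any $d+1$ sets $\mathcal F$ together miss at least $k$ indices. The average of those points lies in all the corresponding sets $C_{\mathcal F}$. By Helly's theorem, the coercive convex function
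$$G(p)=\max_{\mathcal F}\operatorname{dist}(p,C_{\mathcal F})$$
vanishes at some point $p^*$.

Draw $\xi$ with density proportional to $e^{-bG}$, where $b=k\sqrt{\rho/2}$. Changing the input changes $G$ by at most $\Delta/k$ everywhere, so the log-density changes by at most $\sqrt{2\rho}\,\Delta$. Lemma 1 gives $\rho$-CGP.

Convexity gives $G(p^*+2y)\ge2G(p^*+y)$, and hence $\int e^{-bG/2}\le2^d\int e^{-bG}$. By Markov's inequality, $\mathrm P\{G(\xi)>\delta\}\le2^de^{-b\delta/2}\le\beta$. $\blacksquare$

### D. Comparison with Concentrated DP

A mechanism is *$\rho$-zCDP* if $D_\alpha\le\alpha\rho$ for all $\alpha>1$ whenever one point is replaced arbitrarily. Replacing $g$ points then gives $D_\alpha\le\alpha\rho g^2$ [21]. Coarse measurements are no longer cheap under this notion, and the size of the domain enters the answer.

**Theorem 6.** Let all points lie in a known ball of radius $R$ about $0$. Let $0<\delta\le R$ and $\ell=1+\log(R/\delta)$.

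1. Under (2), Algorithm 1 can be made $\rho$-zCDP and $(\delta,\beta)$-accurate whenever
$$n\ge C_\mu\,d\sqrt{\ell\,(d+\log(\ell/\beta))/\rho}.$$
2. There are universal $c,C>0$ with the following property. If $d\ge2$, $\rho\le1$, and $R/\delta\ge Cd^3$, every $\rho$-zCDP, $(\delta,1/4)$-accurate mechanism needs $n\ge c\,d^{3/2}\sqrt{\ell/\rho}$, even for $f=0$.

*Proof.* For part 1, take $\hat R=R$ and $s=\kappa\bar d\delta/2$, so that $T=O_\mu(\ell)$. Use the constant noise level $\nu=\kappa/\big(4\sqrt{\bar d+\log(T/\beta)}\big)$. By (1), (H2) holds with probability at least $1-\beta$, and Theorem 1 gives the accuracy. Replacing one point moves the mean of (14) by at most $\sqrt6\,\lambda/n$. The total budget is therefore at most $3T\lambda^2/(n\nu)^2\le\rho$.

For part 2, let $p=\lfloor d/2\rfloor$, and work in $\mathbb R^p\times\mathbb R^p$. Put $\varepsilon=\sqrt{\delta/R}$. Choose an $\varepsilon$-separated subset $Y$ of the unit ball of $\mathbb R^p$ with $|Y|\ge\varepsilon^{-p}$. Split the agents into $p$ groups of size at most $g=\lceil n/p\rceil$. Place group $j$ at $\frac R2(e_j,y_j)$, where $e_j$ is the $j$th basis vector and the $y_j$ are independent and uniform on $Y$.

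Write $2\xi/R=(w',y')$ and $\eta=2\delta/R$. With probability at least $3/4$, this point is within $\eta$ of $(w,\sum_lw_ly_l)$ for some probability vector $w$. In that case,
$$\Big|y'-\sum_lw_l'y_l\Big|\le2\sqrt p\,\eta,\qquad w_j'\ge\frac1{2p}\ \text{ for some }j.$$
For this $j$, the vector $(y'-\sum_{l\ne j}w_l'y_l)/w_j'$ is within $4p^{3/2}\eta<\varepsilon/2$ of $y_j$. Rounding it to $Y$ therefore recovers $y_j$.

By averaging, we can fix $j$ and the other $y_l$ so that this decoder succeeds with probability at least $3/(4p)$. Let $Q_y$ be the output law when $y_j=y$, and let $E_y$ be the event that the decoder returns $y$. For a fixed $y_0\in Y$, group privacy at order $2$ and the Cauchy–Schwarz inequality give
$$Q_y(E_y)^2\le e^{2\rho g^2}Q_{y_0}(E_y).$$
The events $E_y$ are disjoint, so averaging over $y$ gives $(3/(4p))^2\le e^{2\rho g^2}/|Y|$. For large $C$, it follows that $2\rho g^2\ge\frac p4\log(R/\delta)$ and $g\ge2$. Finally, $n\ge pg/2$. $\blacksquare$

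**Remark 4.** Under the assumptions of both parts, with fixed $\mu$, $\beta=1/4$, and $\log\ell=O(d)$, the two bounds agree up to constants. They concern approximate containment, so they are not directly comparable with [14]–[16].

## VI. Conclusion

We determined, up to constants, the optimal accuracy of geo-private resilient vector consensus with secure aggregation, when $2(d+1)f\le(1-\mu)n$ for fixed $\mu$ and $\beta\le1/4$. It has the same order as the accuracy of a private average without faults, for every spread of the initial states.

The range $(d+1)f<n\le2(d+1)f$ is not settled, since Theorems 4 and 5 do not match there. Our proof shows that an entire ellipsoid is nearly safe. With $f$ agents at each of the $2d$ vertices of a cross-polytope, the only safe point is the center, which suggests that this range needs a different method. Sparse time-varying networks and an efficient finite-precision protocol also remain open.
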